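\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\1}{\mathbf 1}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}

\title{Short Proofs for Discrete Langevin Algorithms with Adjusted Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Langevin algorithms sample on the hypercube by updating all coordinates at once. The main result of Gissler, Saremi and Bach is that, with an adjusted score, the unadjusted algorithm contracts and has a bias that vanishes with the step-size. We derive both bounds in a few lines from one exact identity, which writes the algorithm as a lazy parallel Gibbs sampler with a slightly shifted field. The proof gives better constants under weaker assumptions. The same coupling proves and sharpens their bias bound for the proximal sampler. Their contraction rate for that second sampler does not hold, and we give a replacement of optimal order.
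\end{abstract}

\section{Introduction}

Sampling on $\X=\{-1,1\}^d$ is classically done by Gibbs sampling \citep{geman}, which changes one coordinate at a time. Score-based samplers update every coordinate from a single evaluation of a score, at the price of a bias. Two of them are the discrete unadjusted Langevin algorithm \citep[DULA,][]{zhang} and the discrete unadjusted proximal sampler \citep[DUPS,][]{bach}, the latter being modeled on the sampler of \citet{lee}.

\citet{gsb}, henceforth GSB, found scores for which these algorithms discretize a jump process with the correct invariant distribution. They then gave contraction rates, together with bias bounds that vanish with the step-size. Their proofs, the only ones we know of, use a case-by-case estimate of sigmoids by exponentials, followed by a comparison with random-site Gibbs sampling or with the exact proximal sampler. These two exact chains are awkward to couple with independent coordinate updates, which leads to the following question:
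\begin{quote}
\emph{Is there an exact sampler so close to a discrete Langevin step that the two can be compared one coordinate at a time?}
\end{quote}

\paragraph{Contributions.}
A sequential sweep of Gibbs updates is such a sampler. After fixing notation in Section~\ref{sec:prelim}, we prove in Section~\ref{sec:dula} what we regard as the main theorem of GSB: the contraction and bias bounds for DULA with the Gibbs score (their Theorems~3 and~4). Given the identity \eqref{eq:key}, contraction comes from flipping one coordinate, and the bias from a one-line comparison with the sweep. The condition $4d\beta_2\leqslant1$ is relaxed to $(d-1)\beta_2<1$, and the condition on the step-size disappears. The argument also closes two gaps in the original proofs.

In Section~\ref{sec:dups}, we apply the same comparison to DUPS. This proves their Theorem~7 and improves its bound to $5de^{-2/\eta}$. We disprove their Theorem~6, on which the original proof relied. For completeness, we also recover the continuous-time limits (their Theorems~2 and~5). We do not revisit their results on Gibbs sampling itself or on Metropolis adjustment.

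All proofs are self-contained, but the coupling ideas are classical. Summing the influences of one coordinate goes back to \citet{vasershtein} and \citet{dobrushin}; see also \citet{bubley}. Dividing a one-step error by a contraction gap is the standard perturbation argument \citep[see][]{rudolf}, which GSB also use, and our weighted version is in the spirit of Dobrushin's comparison theorem \citep[see][]{rebeschini}. Gibbs samplers that read outdated values were coupled with sequential ones by \citet{desa} and \citet{daskalakis}. A recent preprint on masked diffusion models \citep{remask} likewise compares a parallel sweep with the sequential one. Finally, \citet{daipra} control the bias of a related parallel dynamics for pair interactions through its explicit invariant measure. What we add is the identity \eqref{eq:key} and the choice of sweeps matched to the two algorithms.

\section{Glauber dynamics and coupling of coordinate updates}\label{sec:prelim}

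Let $p$ be a positive probability distribution on $\X$, and let $\sigma(t)=1/(1+e^{-t})$. We write $\ell$ for the Hamming distance, $\W$ for the associated Wasserstein distance, and $x^{\oplus i}$ for $x$ with its $i$-th coordinate flipped. The \emph{Glauber score} $g=\delta\log p$ and its Lipschitz constant are
\begin{equation}\label{eq:glauber}
g_i(x)=\frac12\log\frac{p(1,x_{-i})}{p(-1,x_{-i})},
\qquad
\beta_2=\max_{x\neq y}\frac{\|g(x)-g(y)\|_\infty}{\|x-y\|_1}.
\end{equation}
Thus $g_i(x)$ does not depend on $x_i$, and $p(x_i=1\mid x_{-i})=\sigma(2g_i(x))$. A \emph{Gibbs update} redraws one coordinate from this conditional distribution, and so preserves $p$. Since $\sigma$ is $\frac14$-Lipschitz and $\|x-y\|_1=2\ell(x,y)$, we have, for all real $a,b$,
\begin{equation}\label{eq:lip}
|\sigma(2g_i(x)+a)-\sigma(2g_i(y)+b)|\leqslant \beta_2\,\ell(x,y)+\tfrac14|a-b|.
\end{equation}
For a step-size $\eta>0$, we set
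\[
h=e^{-2/\eta},\qquad \theta=\frac{h}{1+h}=\frac1{1+e^{2/\eta}},\qquad c=\log(1+h),
\qquad\text{so that}\quad 0<c\leqslant h\leqslant2\theta\leqslant1 .
\]
We say that a kernel $t$ \emph{discretizes the flip rates} $q_i(x)$ if $t=I+h\mathbf Q+O(h^2)$ as $h\to0$, where $\mathbf Q$ generates the process that jumps from $x$ to $x^{\oplus i}$ at rate $q_i(x)$. The Glauber dynamics \citep{glauber} has rates $\sigma(-2x_ig_i(x))$.

All our couplings use independent uniform variables $U_1,\dots,U_d$ on $[0,1]$. To \emph{draw coordinate $i$ with parameter $a$} is to set it to $1$ if $U_i\leqslant a$, and to $-1$ otherwise. If the pair $(a,b)$ is independent of $U_i$, then
\begin{equation}\label{eq:couple}
\bP[\text{the draws with parameters $a$ and $b$ differ}]=\bE|a-b|.
\end{equation}

\section{Convergence of the unadjusted samplers}

Both kernels below have positive entries. Each chain therefore converges to a unique invariant distribution, denoted by $\hat p_{\rm DULA}$ or $\hat p_{\rm DUPS}$.

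\subsection{Contraction and bias of DULA}\label{sec:dula}

Given a score $s\colon\X\to\mathbb R^d$, the kernel of \citet{zhang} is
\[
t_{\rm DULA}(x'|x)\propto\exp\big((x/\eta+s(x)/2)^\top x'\big).
\]
It flips the coordinates independently, the $i$-th with odds $he^{-x_is(x)_i}$. \citet{bach} proved contraction under a condition involving $\max_x\|s(x)\|_\infty$, with a bias bound that does not improve as $\eta\to0$. To obtain a vanishing bias, GSB introduced the \emph{Gibbs score}
\begin{equation}\label{eq:gibbs}
s(x)_i=x_i\log\big(1+e^{2x_ig_i(x)}\big).
\end{equation}
It is motivated by their Theorem~2, which we recall (see Appendix~\ref{app:disc-dula}).

\begin{proposition}\label{p:dula}
DULA discretizes the flip rates $e^{-x_is(x)_i}$. For the Gibbs score, these are the rates of the Glauber dynamics, whose invariant distribution is $p$.
\end{proposition}

Our starting point is that no limit is needed to see the link with Gibbs sampling. With the Gibbs score, the odds of flipping coordinate $i$ are $h/(1+e^{2x_ig_i(x)})$, so the probability of flipping it is
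\[
\frac{h}{1+h+e^{2x_ig_i(x)}}=\theta\,\sigma\big(c-2x_ig_i(x)\big).
\]
Equivalently, the probability $\pi_i(x)$ that $x_i'=1$ is
\begin{equation}\label{eq:key}
\boxed{\ \pi_i(x)=(1-\theta)\,\1\{x_i=1\}+\theta\,\sigma\big(2g_i(x)-cx_i\big).\ }
\end{equation}
Each coordinate is thus left alone with probability $1-\theta$, and otherwise receives a Gibbs update whose log-odds are shifted by $-cx_i$. This yields the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}[Contraction and bias of DULA]\label{t:main}
Consider the Gibbs score and suppose that $\alpha=(d-1)\beta_2<1$. Then, for every $\eta>0$ and all $x,y\in\X$,
\begin{align}
\W\big(t_{\rm DULA}(\cdot|x),t_{\rm DULA}(\cdot|y)\big)&\leqslant\big(1-(1-\alpha)\theta\big)\,\ell(x,y),\label{eq:contr}\\
\W(\hat p_{\rm DULA},p)&\leqslant\frac{1+\alpha}{2(1-\alpha)}\,d\theta.\label{eq:bias}
\end{align}
In particular, if $4d\beta_2\leqslant1$, the contraction factor is at most $1-\frac38e^{-2/\eta}$ and the bias is at most $\frac56\,d/(1+e^{2/\eta})$.
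\end{theorem}

Under $4d\beta_2\leqslant1$, Theorem~3 of GSB states the factor $1-\frac14e^{-2/\eta}$. Their Theorem~4 also assumes $de^{-2/\eta}\leqslant1$, and bounds the bias by $4d/(1+e^{2/\eta})$. Both are therefore contained in Theorem~\ref{t:main}. Appendix~\ref{app:ex-dula} shows that the order $d\theta$ is optimal, and describes the two gaps in the original proofs.

We take $\beta_2$ to be the constant \eqref{eq:glauber}, as in Eq.~(2) of GSB. Read literally, their Theorem~3 refers to the Lipschitz constant of the Gibbs score instead. That constant is at least $\log2$, because $|s(x)_i-s(x^{\oplus i})_i|=\log(2+2\cosh 2g_i(x))\geqslant\log4$, so the statement is vacuous under this reading.

\subsection{Contraction and bias of the proximal sampler}\label{sec:dups}

One step of the sampler of \citet{bach} draws $z\sim u(\cdot|x)$ and then $x'\sim\hat v(\cdot|z)$, where
\[
u(z|x)\propto\exp(x^\top z/\eta),\qquad
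\hat v(x'|z)\propto\exp\big((z/\eta+s(z))^\top x'\big).
\]
We call this kernel $t_{\rm DUPS}$. Its first stage flips the coordinates independently with probability $\theta$. The exact proximal sampler $t_{\rm prox}$ uses $v(x'|z)\propto p(x')u(z|x')$ in place of $\hat v$. Theorem~5 of GSB singles out the Glauber score (see Appendix~\ref{app:disc-dups}).

\begin{proposition}\label{p:dups}
DUPS discretizes the flip rates $1+e^{-2x_is(x)_i}$. For $s=g$, the corresponding process has invariant distribution $p$, and $t_{\rm DUPS}=t_{\rm prox}+O(h^2)$.
\end{proposition}

When $8d\beta_2\leqslant1$ and $x_ig_i(x)\geqslant-1/(2\eta)$ for all $x$ and $i$, their Theorem~7 states that
\begin{equation}\label{eq:gsb7}
\W(\hat p_{\rm DUPS},p)\leqslant\frac{d^3}{2}(1+e^{-1/\eta})^{d-1}e^{-1/\eta}.
\end{equation}
It is deduced from their Theorem~6, which asserts a contraction factor $1-\frac12e^{-1/\eta}$ under the same assumptions. That assertion is false. The uniform target satisfies the assumptions, and for it $\bE[x'|x]=(1-2\theta)^2x$. The contraction factor is then at least $(1-2\theta)^2\geqslant1-4e^{-2/\eta}$, which exceeds the asserted one when $e^{-1/\eta}<1/8$.

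The bound \eqref{eq:gsb7} is nevertheless true. Comparison with a sweep gives the following stronger result, proved in Appendix~\ref{app:dups}.

\begin{theorem}[Contraction and bias of DUPS]\label{t:dups}
Consider the Glauber score and suppose that $8d\beta_2\leqslant1$. Then, for every $\eta>0$,
\begin{equation}\label{eq:bias-dups}
\W(\hat p_{\rm DUPS},p)\leqslant40\,d^2\beta_2\,\theta\leqslant\frac{5d}{1+e^{2/\eta}},
\end{equation}
and \eqref{eq:gsb7} holds. Moreover, there are weights $w_i\in[1,1/\theta]$ such that the distance $\ell_w(x,y)=\sum_iw_i\1\{x_i\neq y_i\}$ and its Wasserstein distance $\W_w$ satisfy, for all $x,y\in\X$,
\begin{equation}\label{eq:contr-dups}
\W_w\big(t_{\rm DUPS}(\cdot|x),t_{\rm DUPS}(\cdot|y)\big)\leqslant(1-\theta/6)\,\ell_w(x,y).
\end{equation}
\end{theorem}

For the uniform target, $(1-2\theta)^2$ is an eigenvalue of $t_{\rm DUPS}$, so no choice of distance can improve the order $\theta$ in \eqref{eq:contr-dups}. The weights cannot be dropped either: DUPS may expand the Hamming distance under the assumptions of GSB (see Appendix~\ref{app:ex-dups}).

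\section{Conclusion}

With the Gibbs score, DULA differs from an exact lazy Gibbs sweep in two ways: its log-odds are shifted by $\pm c$, and it ignores the changes made earlier in the sweep. Each costs $O(d\theta^2)$ per step, and dividing by a contraction gap of order $\theta$ gives a bias of order $d\theta$. For DUPS, the comparison with a sweep leads to a bound of the same order. It remains to be seen how far these bounds extend beyond weak interactions.

\appendix

\section{Proofs for Section~\ref{sec:dula}}

\subsection{Proof of Proposition~\ref{p:dula}}\label{app:disc-dula}

We use the expansion of GSB, written once for all the kernels. Suppose that
\begin{equation}\label{eq:form}
t(y|x)\propto h^{\ell(x,y)}\omega(x,y),\qquad\text{where $\omega$ does not depend on $h$ and $\omega(x,x)=1$.}
\end{equation}
The normalizing constant is $1+h\sum_i\omega(x,x^{\oplus i})+O(h^2)$, so $t$ discretizes the rates $q_i(x)=\omega(x,x^{\oplus i})$. DULA has this form with $q_i(x)=e^{-x_is(x)_i}$. For the Gibbs score, $q_i(x)=\sigma(-2x_ig_i(x))=p(x^{\oplus i})/(p(x)+p(x^{\oplus i}))$. Hence $p(x)q_i(x)$ is symmetric in $x$ and $x^{\oplus i}$, which is detailed balance. \qed

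\subsection{Proof of Theorem~\ref{t:main}}\label{app:main}

Write $t=t_{\rm DULA}$.

\paragraph{Contraction.}
By \eqref{eq:key}, changing $x_i$ from $-1$ to $1$ changes $\pi_i(x)$ by
\[
1-\theta-\theta\big[\sigma(2g_i(x)+c)-\sigma(2g_i(x)-c)\big]\in[1-2\theta,1-\theta]\subset[0,1-\theta].
\]
By \eqref{eq:lip}, it changes each of the $d-1$ other entries of $\pi(x)$ by at most $\theta\beta_2$. Going from $x$ to $y$ one flip at a time, and using \eqref{eq:couple}, we obtain \eqref{eq:contr}:
\[
\W\big(t(\cdot|x),t(\cdot|y)\big)\leqslant\|\pi(x)-\pi(y)\|_1\leqslant(1-\theta+\alpha\theta)\,\ell(x,y).
\]

\paragraph{Bias.}
Let $X^0\sim p$. For $i=1,\dots,d$, obtain $X^i$ from $X^{i-1}$ by redrawing coordinate $i$ with parameter
\[
(1-\theta)\,\1\{X^0_i=1\}+\theta\,\sigma\big(2g_i(X^{i-1})\big).
\]
Since $X^{i-1}_i=X^0_i$, this step is in law a Gibbs update performed with probability $\theta$. Hence $X^d\sim p$ and $\bE\ell(X^{i-1},X^0)\leqslant(i-1)\theta$. With the same uniform variables, draw $Y\sim pt$ with parameters $\pi_i(X^0)$. By \eqref{eq:couple}, \eqref{eq:key}, \eqref{eq:lip} and $c\leqslant2\theta$,
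\[
\W(pt,p)\leqslant\bE\ell(Y,X^d)\leqslant\sum_{i=1}^d\theta\Big(\frac c4+\beta_2(i-1)\theta\Big)\leqslant\frac{1+\alpha}{2}\,d\theta^2 .
\]
Applying \eqref{eq:contr} to an optimal coupling of $\hat p=\hat p_{\rm DULA}$ and $p$ gives
\[
\W(\hat p,p)\leqslant\W(\hat pt,pt)+\W(pt,p)\leqslant\big(1-(1-\alpha)\theta\big)\W(\hat p,p)+\frac{1+\alpha}{2}\,d\theta^2,
\]
which is \eqref{eq:bias}. The last claim of the theorem follows from $\alpha\leqslant1/4$ and $\theta\geqslant h/2$. \qed

\section{Proofs for Section~\ref{sec:dups}}

\subsection{Proof of Proposition~\ref{p:dups}}\label{app:disc-dups}

The kernels $u$, $\hat v$ and $v$ have the form \eqref{eq:form}, with respective rates $1$, $e^{-2x_is(x)_i}$ and $p(x^{\oplus i})/p(x)$. Rates add when kernels are composed, and the last two agree when $s=g$. In that case the total rate $q_i$ satisfies $p(x)q_i(x)=p(x)+p(x^{\oplus i})$, which gives detailed balance. \qed

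\subsection{Proof of Theorem~\ref{t:dups}}\label{app:dups}

\paragraph{Weights.}
The kernel $\hat v(\cdot|z)$ draws coordinate $i$ with parameter $F(z_i,g_i(z))$, where $F(a,\gamma)=\sigma(2a/\eta+2\gamma)$. Set
\[
\lambda(\gamma)=1-F(1,\gamma)+F(-1,\gamma)=\sigma(-2/\eta-2\gamma)+\sigma(-2/\eta+2\gamma)\in[\theta,1].
\]
Since $\sigma'(t)=\sigma(t)\sigma(-t)$, both $|\partial_\gamma F(\pm1,\gamma)|$ and $|\lambda'(\gamma)|$ are at most $2\lambda(\gamma)$. The interval $[\min g_i,\max g_i]$ has length at most $2d\beta_2\leqslant1/4$. Let $1/w_i$ be the minimum of $\lambda$ on it. As $\log\lambda$ is $2$-Lipschitz, we have $1\leqslant w_i\lambda\leqslant\sqrt e\leqslant5/3$ on this interval. Changing the two arguments of $F$ in turn, we get, for all $x,z,\bar z\in\X$,
\begin{equation}\label{eq:site}
w_i\,\big|F(z_i,g_i(x))-F(\bar z_i,g_i(\bar z))\big|\leqslant(w_i-1)\,\1\{z_i\neq\bar z_i\}+\frac\rho d\,\ell(x,\bar z),
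\qquad \rho=\frac{20}{3}d\beta_2\leqslant\frac56 .
\end{equation}

\paragraph{Contraction.}
Apply the same first-stage flips to $x$ and $y$. The resulting $z$ and $\bar z$ differ exactly where $x$ and $y$ do. Use the same uniform variables in the second stage. Summing \eqref{eq:site} over $i$, with $z$ in place of $x$, bounds the expected weighted distance by $\ell_w(x,y)-(1-\rho)\ell(x,y)$. Since $\ell\geqslant\theta\ell_w$, this proves \eqref{eq:contr-dups}.

\paragraph{Bias.}
Let $(X^0,Y)$ be a coupling of $p$ and $\hat p_{\rm DUPS}$ that is optimal for $\ell_w$, and let $m=\bE\ell(X^0,Y)$. Apply the same first-stage flips to both, which gives $Z$ and $\bar Z$. Draw $Y'\sim\hat p_{\rm DUPS}$ with parameters $F(\bar Z_i,g_i(\bar Z))$. With the same uniform variables, obtain $X^i$ from $X^{i-1}$ by redrawing coordinate $i$ with parameter $F(Z_i,g_i(X^{i-1}))$, for $i=1,\dots,d$.

Each of these steps is a Gibbs update for the joint distribution $p(x)u(z|x)$, so every pair $(X^i,Z)$ has that distribution. In particular $X^d\sim p$ and $\bE\ell(X^{i-1},Z)=d\theta$, whence $\bE\ell(X^{i-1},\bar Z)\leqslant d\theta+m$. By optimality of the initial coupling, \eqref{eq:couple} and \eqref{eq:site},
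\[
\bE\ell_w(X^0,Y)\leqslant\bE\ell_w(X^d,Y')\leqslant\bE\ell_w(X^0,Y)-m+\rho\,(d\theta+m).
\]
Therefore $\W(\hat p_{\rm DUPS},p)\leqslant m\leqslant6\rho\,d\theta$, which is \eqref{eq:bias-dups}.

It remains to deduce \eqref{eq:gsb7}. If $d=1$, then $\beta_2=0$ and the bias is zero. If $d\geqslant2$, let $r=e^{-1/\eta}$. From $(1+r)(1+r^2)\geqslant3r$ we get
\[
5d\theta=\frac{5dr^2}{1+r^2}\leqslant\frac53\,d\,(1+r)\,r\leqslant\frac{d^3}{2}(1+r)^{d-1}r .
\]
This completes the proof. \qed

\section{Examples}

Nothing in this appendix is used in the proofs above.

\subsection{Examples for DULA}\label{app:ex-dula}

\paragraph{Optimality of the bias bound.}
Take independent bits with $p(x_i=1)=2/3$, so that $\beta_2=0$. The coordinates of DULA are independent two-state chains, which leave $1$ with probability $h/(3+h)$ and leave $-1$ with probability $h/(3/2+h)$. Hence $\hat p_{\rm DULA}(x_i=1)=(6+2h)/(9+4h)$, and
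\[
\W(\hat p_{\rm DULA},p)=\frac{2dh}{27+12h}\geqslant\frac{2}{27}\,d\theta .
\]

\paragraph{Gaps in the original proofs.}
The computation in Appendix~B.2 of GSB ends with the factor $1-h(\frac12-\frac32d\beta_2)$. At $4d\beta_2=1$ this is $1-h/8$, which falls short of the stated $1-h/4$.

Their Appendix~B.3 identifies the Wasserstein distance between a DULA step and a damped random-site Gibbs step with the sum of the distances between their marginals, and so bounds it by $dh\theta$. That sum is in general only a lower bound. For the uniform target, DULA flips $N\sim\mathrm{Bin}(d,h/(2+h))$ coordinates, while the Gibbs step flips at most one. The distance is thus at least $\bP[N\geqslant2]=\binom d2h^2/4+O(h^3)$, which exceeds $dh\theta$ for $d\geqslant10$ and small $h$. A sweep avoids this loss because it can also flip several coordinates.

\subsection{DUPS can expand the Hamming distance}\label{app:ex-dups}

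Let $d=2$, $\eta\leqslant8$ and $p(x)\propto\exp\big(\frac1{16}x_1x_2+(\frac1{2\eta}-\frac1{16})x_2\big)$. Then $8d\beta_2=1$ and $|g_i|\leqslant1/(2\eta)$. Start from $x=(1,-1)$ and $y=(-1,-1)$. In both chains, with probability $1-O(h)$, the first stage does nothing and the first coordinate is kept. The second coordinate becomes $1$ with probability $\sqrt h+O(h)$ from $x$, and $e^{-1/4}\sqrt h+O(h)$ from $y$. Summing the distances between marginals gives
\[
\W\big(t_{\rm DUPS}(\cdot|x),t_{\rm DUPS}(\cdot|y)\big)\geqslant1+(1-e^{-1/4})\sqrt h-O(h),
\]
which exceeds $\ell(x,y)=1$ for small $\eta$.

\end{document}
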